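# Second-Order Inference for a Mean Missing at Random When Each Nuisance Function Depends on Its Own Unknown Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order estimators of a mean under missingness escape the curse of dimensionality if they can smooth on a known low-dimensional summary of the covariates. We determine when this remains possible with unknown summaries. The missingness score and the outcome regression are each a Hölder function of one unknown member of their own library of summaries. We assume a bounded outcome, positivity, and a density bounded above and below for each candidate summary. The libraries and the covariate distribution are otherwise arbitrary.

For each nuisance function, let $s$ be its smoothness divided by the dimension of its summary, let $\exp(n^\kappa)$ bound the size of its library, and put
$$d=\min\{(1-\kappa)/2,\ s(2-\kappa)/(1+4s)\}.$$
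Label the functions so that $d_1\ge d_2$. We construct an estimator that is asymptotically linear with the nonparametric efficient influence function whenever $d_1>1/4$ and $s_1+\min(s_2,d_2)>1/2$. If either inequality is strictly reversed, there are libraries for which no estimator is uniformly $\sqrt n$-consistent. Under the second inequality, the minimax exponent in the worst case over libraries is $\min(1/2,2d_1)$. The estimator uses the values of $s$ and $\kappa$ and an exhaustive search.

## 1 Introduction

The mean of an outcome missing at random is usually estimated with the help of two nuisance functions, the outcome regression and the missingness score. The bias of a doubly robust estimator is the inner product of their estimation errors. Higher-order influence functions estimate this bias (Robins et al., 2008). For Hölder functions of $r$ covariates, they give efficiency when the two smoothness exponents add up to more than $r/2$, and this threshold cannot be lowered (Robins et al., 2009; Liu et al., 2017). The condition is demanding unless $r$ is small.

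Díaz, Carone and van der Laan (2015) proposed to smooth on a low-dimensional summary instead, either a few selected covariates or the missingness score itself. Smoothing on the true missingness score gives a second-order estimator. They observed that substituting an estimate brings back a second-order remainder, so that their $1^\star$-TMLE is only a first-order estimator. This raises a basic question: can second-order accuracy survive when the summary must be learned?

We answer this question when each nuisance function has its own library of candidate summaries. The two functions may differ in smoothness, dimension and library size, and the candidates may be arbitrarily dependent. Under boundedness, positivity and density bounds on the candidates, efficient estimation is possible if
$$d_1>\tfrac14\qquad\text{and}\qquad s_1+\min(s_2,d_2)>\tfrac12. \tag{1}$$
Apart from cases of equality, (1) is also necessary in the worst case over libraries.

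The quantity $n^{-d}$ is a *detection* rate. It is the size at which a smooth function of an unknown candidate can be told apart from a constant (compare Ingster and Lepski, 2003). The familiar $n^{-1/4}$ requirement therefore applies to just one nuisance function, and to its detection rate rather than its estimation rate. The other function may be much rougher and may have a much larger library.

The main difficulty lies in this unequal case. Choosing the best summary separately for each function gives a bias bound of $n^{-d_1-\min(s_2,d_2)}$, which can far exceed $n^{-1/2}$ under (1). We remove that bias by smoothing on many candidates from the first library at once, chosen for how well they explain the bias of the *second* fit.

Several ingredients come from earlier work. Letting one nuisance function guide the adjustment for the other is the idea of collaborative TMLE (van der Laan and Gruber, 2010). We also use independent undersmoothed fits (Newey and Robins, 2018), balancing weights defined only on the sample (Hirshberg and Wager, 2021; Gu et al., 2026), and penalized estimates of quadratic forms (Laurent and Massart, 2000).

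Section 2 fixes notation. Section 3 presents the estimator and compares it with existing ones. Section 4 gives the lower bounds, and Section 5 applies the results to variable selection. All proofs are in the Appendix.

## 2 Review of First-Order Estimation

We observe $n$ independent copies of $O=(W,A,AY)\sim P$, where $W$ lies in a measurable space, $A\in\{0,1\}$ and $Y\in[0,1]$. Put
$$g(w)=P(A=1\mid W=w),\qquad Q(w)=E(Y\mid A=1,W=w),\qquad \psi=E\,Q(W).$$
Under missingness at random, $\psi$ is the mean outcome. We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$, and $P_n$ for the empirical distribution. The nonparametric efficient influence function is
$$D=A(Y-Q)/g+Q-\psi.$$
We call an estimator *efficient* if $\hat\psi-\psi=P_nD+o_P(n^{-1/2})$. For fixed functions $a$ and $Q'$,
$$P\{Q'+Aa(Y-Q')\}-\psi=P\{(1-ga)(Q'-Q)\}. \tag{2}$$
First-order theory bounds the right side by the Cauchy–Schwarz inequality. Second-order methods estimate it.

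Throughout, $C$ denotes a constant, and $x\lesssim y$ means $x\le y(\log n)^C$ for large $n$. The abbreviation "whp" means with probability tending to one. All statements are uniform over the model. By Markov's inequality, a nonnegative variable with mean $\lesssim y$ is $\lesssim y$ whp.

## 3 Second-Order Estimation with Unknown Summaries

### 3.1 The Model

Fix $C_0\ge4$. For each $f\in\{g,Q\}$, fix a dimension $r_f$, a smoothness $\alpha_f>0$ and an exponent $\kappa_f\in(0,1)$. Put $H_f=n^{\kappa_f}$. Let $\mathcal S_f$ be a known library of at most $e^{H_f}$ measurable maps from the covariate space to $[0,1]^{r_f}$. The space and the libraries may change with $n$.

The model $\mathcal M$ consists of all $P$ satisfying the following conditions.

- **(M1)** $g\ge1/C_0$.
- **(M2)** For every $S$ in either library, $S(W)$ has a Lebesgue density between $1/C_0$ and $C_0$.
- **(M3)** For each $f\in\{g,Q\}$, there are $S\in\mathcal S_f$ and a function $F$ of $\alpha_f$-Hölder norm at most $C_0$ with $\|f-F\circ S\|\le1/n$.

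The tolerance in (M3) allows a library to be a net of a continuous family. No density is assumed smooth, and the joint law of different candidates is unrestricted. Define
$$s_f=\frac{\alpha_f}{r_f},\qquad d_f=\min\Big\{\frac{1-\kappa_f}{2},\ \frac{s_f(2-\kappa_f)}{1+4s_f}\Big\},$$
and write $\{f_1,f_2\}=\{g,Q\}$ with $d_1\ge d_2$.

### 3.2 Initial Estimators

Fix a small $\varepsilon>0$ and put $N=\lfloor n/\log^6n\rfloor$. Every auxiliary computation uses its own fold of $\lfloor n/\log n\rfloor$ observations. The number of folds is bounded.

Fix $f$ and $S\in\mathcal S_f$. A *resolution* is a power $k$ of $2^{r_f}$ with $k\le n^{1-\varepsilon}$. Divide $[0,1]^{r_f}$ into $k$ equal cubes, and call their preimages under $S$ *cells*. Let $V(S,k)$ consist of the functions that are polynomials in $S$ of degree at most $\lceil\alpha_f\rceil$ on each cell.

Place small disjoint boxes around a unisolvent set in the unit cube, so that interpolation at any one point from each box has uniformly bounded Lagrange polynomials. Rescaling these boxes gives the *subcells* of each cell.

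An *elementary fit* $U_g$ takes one draw from each subcell and interpolates the values of $A$, cell by cell. An elementary fit $U_Q$ does the same with $Y$, using draws with $A=1$. An *averaged fit* $\hat f_S$ is the mean of $\lceil N/k\rceil$ independent elementary fits. These fits are bounded by $C$ and have the same mean function $\bar f_S\in V(S,k)$.

Draws from a subcell are the successive observations of a fold that fall in it. A candidate is discarded if its fold runs out. If all candidates are discarded, or a later step runs out of draws, the estimator returns $1/2$.

Put $(\tilde Y,e)=(A,1)$ for $f=g$, and $(\tilde Y,e)=(Y,A)$ for $f=Q$. With two independent averaged fits for each candidate, let $\hat S_f$ minimize the average of
$$e\,(\tilde Y-\hat f_S)(\tilde Y-\hat f_S')$$
over $N$ new observations. Write $\bar f=\bar f_{\hat S_f}$.

**Lemma 1.** *Whp, $\|\bar f-f\|^2\lesssim k^{-2s_f}+(\sqrt{kH_f}+H_f)/n$.*

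All later fits use the selected summaries and new data. To estimate $1/g$, let $m_0=\lceil\log^2n\rceil$. Let $\tilde U_1,\tilde U_2,\dots$ be independent averages of $m_0$ elementary fits of $g$, truncated to $[1/(2C_0),3/2]$. Define
$$U_a=\sum_{j=0}^{m_0-1}\prod_{l=1}^j(1-\tilde U_l),\qquad \bar a=EU_a.$$
Then $|U_a|\le2C_0$. Let $\hat a$ be the mean of $\lceil N/k\rceil$ independent copies of $U_a$.

The leading part of the remainder (2) is
$$B=P\{(1-g\bar a)(\bar Q-Q)\}.$$
Put $h=\bar f_1-f_1$, and define $b,Z,e,Z'$ as follows. Each observation receives its own independent elementary fits, evaluated at its covariate.

| Case | $b$ | $Z$ | $e$ | $Z'$ |
|---|---|---|---|---|
| $f_1=Q$ | $1-g\bar a$ | $1-AU_a$ | $A$ | $U_Q-Y$ |
| $f_1=g$ | $\bar a^2g(\bar Q-Q)$ | $U_aU_a'A(U_Q-Y)$ | $1$ | $U_g-A$ |

In both cases $E(Z\mid W)=b(W)$ and $E(Z'\mid W,e=1)=h(W)$. Appendix A.2 shows that
$$|B-P(bh)|\lesssim\|h\|^2+1/n,\qquad \|b\|\lesssim\|\bar f_2-f_2\|+1/n. \tag{3}$$

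### 3.3 Estimating the Remainder

It remains to estimate $P(bh)$. We know only that $b$ is small, and that $h$ is a sum of a few unknown pieces from a very large dictionary. The next result handles this problem under no condition on the covariate distribution.

**Proposition 1.** *Suppose that the following independent samples of size $N$ are available, with a common law for $W$.*

- *A sufficiently large but bounded number of samples of $(W,Z)$, where $|Z|\le C$, $E(Z\mid W)=b(W)$, and $\|b\|\le\delta$ for a known $\delta\in(0,\sqrt n]$.*
- *One evaluation sample of $(W,e,eZ')$, where $e\in\{0,1\}$, $\pi(W):=E(e\mid W)\ge1/C_0$, $|Z'|\le C$, and $E(Z'\mid W,e=1)=h(W)$.*

*Let $\{\phi_j:j\in\mathcal J\}$ be known vector-valued functions of $W$, with $\log|\mathcal J|\lesssim H$ and $1\le H\le n$. Suppose that each $\phi_j$ has a level $k_j\in[1,n]$ with $\dim\phi_j+\sup|\phi_j|^2\lesssim k_j$, and that there are $O(\log n)$ distinct levels. Put*
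$$\tau(k)^2=n^{\varepsilon-1}\big(k\delta^2+\sqrt{kH}+H\big).$$
*Then the estimator $\hat B$ defined below has the following property. For any nonrandom representation $h=\sum_j\theta_j^\top\phi_j+h_\infty$, whp*
$$|\hat B-P(bh)|\lesssim\sum_j\tau(k_j)\big(|\theta_j|+\|\theta_j^\top\phi_j\|\big)+\delta\|h_\infty\|+\frac{\delta+\|h\|+n^{-\varepsilon/2}}{\sqrt n}.$$

The tolerance $\tau(k)$ can be far below $\sqrt{k/n}$, the error made in estimating $k$ moments of $b$.

**Notation.** Let $(W_i,e_i)$ come from the evaluation sample. Let $\mathcal E$ be the space of vectors indexed by $\{i:e_i=1\}$, with inner product $\langle y,y'\rangle=N^{-1}\sum y_iy_i'$ and norm $|\cdot|$. We identify a function with its values at these points.

For a finite multiset $T$ of elements of $\mathcal J$, let $\phi_T$ stack the corresponding features. Define
$$L_Ty=\frac1N\sum_{e_i=1}y_i\phi_T(W_i),\qquad \Gamma_T=\mathrm{Id}+L_TL_T^*,\qquad p(T)=\sum_{j\in T}\tau(k_j)^2,$$
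$$J_T=\Gamma_T^{-1/2}L_T,\qquad R_T=\mathrm{Id}-J_T^*J_T,\qquad \chi_T=\Gamma_T^{-1/2}\phi_T.$$
The operators $J_T$ and $R_T$ are contractions, and $R_Ty$ is the residual from ridge regression of $y$ on $\phi_T$.

Given a new sample $(W_i',Z_i)$, put $\Lambda=\log^2n$ and
$$\Omega_i=N^{-1}\{\phi_T\phi_T^\top(W_i)+\phi_T\phi_T^\top(W_i')\}.$$
Let $I(T)$ be a smallest set of indices for which
$$\sum_{i\notin I(T)}\Omega_i\preceq\Lambda\Gamma_T, \tag{4}$$
with ties broken by a fixed order. The *trimmed moment* of the new sample is
$$v_T=\frac1N\sum_{i\notin I(T)}Z_i\chi_T(W_i').$$
Trimming is needed because Gram matrices need not concentrate uniformly over so many multisets.

A *rule* is a pair $(q_0,\xi)$, where $q_0\in\mathcal E$ and $\xi$ maps covariates to $\mathcal E$. Its output on a new sample is
$$\hat q=q_0+N^{-1}\sum_iZ_i\xi(W_i').$$

**Algorithm.** Start with the zero rule, $\lambda=1$ and $x=x_0:=\delta^2\log n$. Repeat the following round until $x\le1/n$.

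1. *Select.* From four new samples, compute two outputs $\hat q^1,\hat q^2$ of the rule and two families $v_T^1,v_T^2$ of trimmed moments. Put
$$\hat G_T=\langle v_T^1-J_T\hat q^1,\ v_T^2-J_T\hat q^2\rangle.$$
Choose $T$ to maximize $\hat G_T-2\lambda p(T)$ subject to $p(T)\le x/\lambda$. The empty multiset is allowed.

2. *Update.* From a fifth sample, compute $v_T$ and $\hat\Sigma=N^{-1}\sum_i\chi_T\chi_T^\top(W_i')$. Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $\Lambda$. Replace the rule by
$$\big(R_Tq_0+J_T^*\Pi v_T,\ \ R_T\xi+J_T^*(\mathrm{Id}-\Pi)\chi_T\big).$$

3. *Shrink.* Replace $(\lambda,x)$ by $(4\lambda,\,n^{-\varepsilon/3}x)$.

There are $O(1/\varepsilon)$ rounds. Finally, compute an output $\hat q$ of the last rule on one more sample, and set
$$\hat B=\frac1N\sum_{e_i=1}\hat q_iZ_i'.$$

### 3.4 The Corresponding Estimator

Assume $s_1+\min(s_2,d_2)>1/2$. If $s_1>1/2$, lower it to $1/2$ and recompute $d_1$, keeping the labels. Choose $\gamma<\min(s_2,d_2)$ with $s_1+\gamma>1/2$, and choose $0<\rho<\min(2d_1,s_1+\gamma)$. Set
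$$\Delta=n^{-\rho},\quad k_1\asymp n^{\rho/(2s_1)},\quad k_2\asymp n^{\gamma/s_2},\quad k_*\asymp n^{1-\varepsilon},\quad \delta=\Delta k_*^{s_1}.$$

**Step 1. Select summaries.** Compute $\hat S_1$ and $\hat S_2$ at resolutions $k_1$ and $k_2$.

**Step 2. Compute the first-order estimator.** Obtain new independent averaged fits $\hat a$ and $\hat Q$. Let $\tilde\psi$ be the average of $\hat Q+A\hat a(Y-\hat Q)$ over the $n-o(n)$ observations outside all folds.

**Step 3. Build the dictionary.** For $S\in\mathcal S_1$, take the monomials that span $V(S,k')$, written in local coordinates that rescale each cube to $[0,1]^{r_1}$. Let $\phi_{S,k}$ list them for all resolutions $k'\le k$, each multiplied by $\sqrt k$. Let $\mathcal I$ be interpolation onto $V(\hat S_1,k_1)$ at one new draw from each subcell. For every $S\in\mathcal S_1$, the dictionary contains

- $\phi_{S,k}$, with level $k$, for each resolution $k_1\le k\le k_*$;
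- $(\mathrm{Id}-\mathcal I)\phi_{S,k_1}$, with level $k_1$.

**Step 4. Correct.** Compute $\hat B$ with $H=H_1$, and return $\hat\psi=\tilde\psi-\hat B$.

**Theorem 1.** *Assume (M1)–(M3) and $s_1+\min(s_2,d_2)>1/2$. For arbitrary libraries, the tuning constants can be chosen so that the following hold uniformly over $\mathcal M$.*

*(a) If $d_1>1/4$, then $\hat\psi-\psi=P_nD+o_P(n^{-1/2})$.*

*(b) If $d_1\le1/4$, then for any given $\rho'<2d_1$ we have $\hat\psi-\psi=O_P(n^{-\rho'})$.*

For example, let both summaries have dimension five, with $\alpha_g=2$ and $\alpha_Q=1$. Even with known summaries, the optimal estimation rates are only $n^{-2/9}$ and $n^{-1/7}$. Theorem 1 gives efficiency whenever $\kappa_g<3/8$ and $\kappa_Q<4/5$.

**Comparison with Existing Estimators.** As both $\kappa$'s tend to zero, (1) becomes $s_1+s_2>1/2$, the condition that Liu et al. (2017) attain with a known basis. As both $s$'s grow, it becomes $\min(\kappa_g,\kappa_Q)<1/2$. This is analogous to the requirement that one nuisance function be sparse enough (Bradic et al., 2019).

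The guarantees for calibration on fitted values require one nuisance estimator to converge faster than $n^{-1/4}$, together with conditions on regressions given those values (Benkeser et al., 2017; Bonvini et al., 2024; van der Laan et al., 2024). That rate is unattainable when both $s$'s are below $1/2$.

Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates for the partially linear model in terms of the approximation and stochastic errors of generic function classes. Applied to the classes $\bigcup_SV(S,k)$, their bounds also fall short of $n^{-1/2}$ when both $s$'s are below $1/2$. The linear structure within each candidate lets us replace the cost $(k+H)/n$ by $(\sqrt{kH}+H)/n$.

Chernozhukov and Shi (2026) learn a low-rank space for a second-order correction. Their remaining bias is the inner product of the errors outside that space.

## 4 Necessity of the Conditions

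**Theorem 2.** *Fix the constants of Section 3.1. Suppose that either*

*(a) $\rho>2d_1$; or*

*(b) $s_1+\min(s_2,d_2)<1/2$, and $\rho<1/2$ is sufficiently close to $1/2$.*

*Then there are covariate spaces and libraries of the permitted sizes for which*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal M}P\big(|\hat\psi-\psi|>n^{-\rho}\big)\ge\tfrac12.$$

Thus neither threshold in (1) can be lowered. The submodel with constant $g$ and $Q$ rules out rates faster than $n^{-1/2}$. Hence, when the second inequality in (1) holds, the minimax exponent in the worst case over libraries is exactly $\min(1/2,2d_1)$.

The case $s_1+s_2<1/2$ is the obstruction found by Robins et al. (2009). The case $s_1+d_2<1/2$ is different. There, a large library for $f_2$ can hide a signal that is aligned with the fine detail of $f_1$.

## 5 Illustration: Selecting a Few Covariates

For the library of coordinate subsets, the boundary is attained without passing to a worst case.

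**Corollary 1.** *Let $W\in[0,1]^p$ with $p=\lfloor\exp(n^\kappa/r)\rfloor$ and $\kappa\in(0,1)$. Assume (M1), and suppose that every $r$ coordinates have a joint density between $1/C_0$ and $C_0$. Suppose that $g$ and $Q$ each depend on $r$ unknown coordinates, with Hölder exponents $\alpha_g,\alpha_Q$ and Hölder norms at most $C_0$. Put*
$$\kappa^*=\min\Big\{\frac12,\ 1-\frac{r}{4\max(\alpha_g,\alpha_Q)}\Big\}.$$
*If $\alpha_g+\alpha_Q>r/2$ and $\kappa<\kappa^*$, a uniformly efficient estimator exists. If $\alpha_g+\alpha_Q<r/2$ or $\kappa>\kappa^*$, no estimator is uniformly $\sqrt n$-consistent.*

The smoothness threshold is the same as if the relevant covariates were known. Above it, the number of irrelevant covariates that can be tolerated depends only on the smoother function.

## 6 Discussion

Second-order accuracy does not require known summaries. It does require that one nuisance function be detectable faster than $n^{-1/4}$, and that the bias of the other be small enough to offset the fine detail of the first.

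Several questions remain open. Our estimator uses the values of $s_f$ and $\kappa_f$, searches over exponentially many multisets, and is not a substitution estimator. We have not settled efficiency on the boundary of (1), or the exact rate when its second inequality fails. Condition (M2) is not used in Proposition 1, and it may be possible to weaken it elsewhere. Our results do not address the finite-sample conjecture of Díaz et al. (2015) about the $1^\star$-TMLE.

## Appendix: Proofs

### A.1 Tools

Call a random vector $\eta$ in a Hilbert space *white* if, for every fixed $v$ and $t\ge1$, we have $|\langle v,\eta\rangle|\lesssim|v|\sqrt{t/n}$ with probability at least $1-2e^{-t}$.

Let $\eta,\eta'$ be independent and white, and let $M$ be a fixed operator with norm $\lesssim1$ and rank at most $k$. With probability at least $1-4e^{-t}$,
$$|M\eta|\lesssim\sqrt{(k+t)/n},\qquad|\langle\eta',M\eta\rangle|\lesssim(\sqrt{kt}+t)/n. \tag{5}$$
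The first bound follows from a $1/2$-net, of size at most $5^k$, of the unit sphere in the range of $M$. The second follows by conditioning on $\eta$.

We use two published inequalities.

**(MB)** Take $N$ i.i.d. vectors of dimension $\lesssim n$ and squared norm $\lesssim n^{1-\varepsilon}$. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second moment matrices. Whp,
$$\hat\Sigma\preceq2\Sigma+\mathrm{Id}\qquad\text{and}\qquad\Sigma\preceq2\hat\Sigma+\mathrm{Id}.$$
This is the matrix Bernstein inequality (Tropp, 2012), applied after multiplying the vectors by $(\Sigma+\mathrm{Id})^{-1/2}$.

**(HKZ)** If $Ee^{\langle v,z\rangle}\le e^{C|v|^2}$ for all $v$, then for a fixed matrix $M$,
$$|Mz|^2\le C'\big(\|M\|_F^2+t\|M\|_{\rm op}^2\big)$$
with probability at least $1-e^{-t}$ (Hsu, Kakade and Zhang, 2012).

For the analysis, extend each fold to an infinite i.i.d. sequence. Successive visits to the subcells are then independent conditional draws, and all fits are defined.

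For one fixed summary, each computation needs whp at most $C(N/k)\log^4n$ draws from each subcell. By Chernoff's inequality, a fold whp supplies at least $n/(Ck\log n)$. So whp the true summaries are not discarded. The later folds are independent of the selected summaries, so whp none of them runs out either.

### A.2 Proof of Lemma 1 and of (3)

Let $\mathcal I$ be interpolation at random subcell draws, taken with or without conditioning on $A=1$. On each cell, $|\mathcal Iv|$ is at most $C$ times the largest value of $|v|$ at the draws. By (M1) and (M2),
$$\|\mathcal Iv\|_\infty\le C\|v\|_\infty,\qquad E\|\mathcal Iv\|^2\le C\|v\|^2. \tag{6}$$
We have $\bar f_S=E\,\mathcal If$, and $\mathcal I$ fixes $V(S,k)$. Taylor's theorem therefore gives $\|\bar f_S-f\|\le C(k^{-s_f}+1/n)$ for the true $S$.

The variable $P\{v(\hat f_S-\bar f_S)\}$ is a sum of independent centered terms, one for each cell $c$ and each elementary fit. Each term is bounded by $C(k/N)P(|v|1_c)$. Since $P(c)\le C_0/k$, the squares of these bounds sum to at most $C\|v\|^2/N$. By Hoeffding's inequality, $\hat f_S-\bar f_S$ is white in $L^2(P)$. The same argument applies to $\hat a-\bar a$.

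Write $b_S=\|\bar f_S-f\|$, $H=H_f$ and $\pi=E(e\mid W)$. Subtract from the selection criterion the average of $e(\tilde Y-f)^2$, which does not depend on $S$. The remaining summands are bounded by $C(|\hat f_S-f|+|\hat f_S'-f|)$, and their conditional mean is $P\{\pi(\hat f_S-f)(\hat f_S'-f)\}$.

Apply Bernstein's inequality, whiteness and (5) with $t=2H$, and take a union bound over $S$. Whp, for every $S$, the centered criterion differs from $P\{\pi(\bar f_S-f)^2\}$ by
$$\lesssim b_S\sqrt{H/n}+(\sqrt{kH}+H)/n.$$
Since $1/C_0\le\pi\le1$, comparing the minimizer with the true summary proves Lemma 1.

Next let $\tilde g=E\tilde U_1$, so that $\bar a=\{1-(1-\tilde g)^{m_0}\}/\tilde g$. At points where $|\bar g-g|\le1/(4C_0)$, Hoeffding's inequality shows that truncation occurs with probability at most $2e^{-m_0/C}$. Hence $|\bar a\bar g-1|\le1/n$ at those points. At all other points, $(\bar g-g)^2$ is bounded below by a constant. Thus, everywhere,
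$$1-\bar ag=\bar a(\bar g-g)+O\big((\bar g-g)^2+1/n\big). \tag{7}$$

If $f_1=Q$, then $B=P(bh)$, and (7) bounds $\|b\|$. If $f_1=g$, the bound on $\|b\|$ is immediate, and
$$bh=(\bar ag)\cdot\bar a(\bar g-g)\cdot(\bar Q-Q).$$
By (7), the first factor is $1+O(|h|+1/n)$ and the second is $1-\bar ag+O(h^2+1/n)$. The second factor is also $O(|h|)$. This proves (3). ∎

### A.3 Trimmed Moments

Put $q^*=b/\pi\in\mathcal E$, $k_T=\sum_{j\in T}k_j$ and $t_T=|T|\log(n|\mathcal J|)$. Then $\sum_{T\ne\emptyset}e^{-t_T}\le1/(n-1)$. If $p(T)\le x\le x_0$, the definition of $\tau$ gives
$$k_T\lesssim n^{1-\varepsilon},\qquad (k_T\delta^2+t_T)/n\lesssim n^{-\varepsilon}x. \tag{8}$$
Let
$$\bar v_T=N^{-1}\sum_{i\notin I(T)}b(W_i')\chi_T(W_i').$$
This is the mean of $v_T$ given the covariates and the $e_i$.

**Lemma 2.** *Whp, simultaneously for all $T$ with $p(T)\le x_0$,*
$$|I(T)|\le Ct_T\qquad\text{and}\qquad|\bar v_T-J_Tq^*|^2\lesssim(k_T\delta^2+t_T)/n.$$

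The first part combines a PAC-Bayesian margin argument (Langford and Shawe-Taylor, 2002) with a duality used in robust mean estimation (Diakonikolas, Kane and Pensia, 2020).

*Proof.* Fix $T\neq\emptyset$ and drop it from the notation. Apart from one whp event common to all $T$, we show that each bound fails with probability at most $Ce^{-t}$.

*Size of $I$.* For a vector $z$, put $u_z(w)=1\{|z^\top\phi(w)|\ge\sqrt N\}$. Since $\pi\ge1/C_0$, there is a constant $c>0$ such that
$$E\exp\{c\,u_z(W_i)+c\,u_z(W_i')-e_iu_z(W_i)\}\le1.$$
Multiply over $i$, integrate over a standard Gaussian $z$ with law $\nu_0$, and apply Markov's inequality. By the variational formula for relative entropy, with probability at least $1-e^{-t}$, every law $\nu$ satisfies
$$c\sum_iE_\nu\{u_z(W_i)+u_z(W_i')\}\le\sum_ie_iE_\nu u_z(W_i)+\mathrm{KL}(\nu,\nu_0)+t.$$

For $X\succeq0$, take $\nu$ to be centered Gaussian with covariance $\mathrm{Id}+X$. Then $\mathrm{KL}(\nu,\nu_0)\le\operatorname{tr}X/2$. Split $z$ into independent parts with covariances $X$ and $\mathrm{Id}$. Since $|\phi|^2\lesssim n^{1-\varepsilon}$, we get
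$$E_\nu u_z(w)\le4\phi(w)^\top X\phi(w)/N+1/n.$$
Put $a_i=\operatorname{tr}(X\Omega_i)$. If $a_i\ge1$, the $i$th term on the left is bounded below by a positive constant. Therefore, for every $X\succeq0$,
$$\#\{i:a_i\ge1\}\le C\{\operatorname{tr}(X\Gamma)+t\}.$$
Apply this to $X/y$ and integrate over $y\in[1/N,1]$. This gives
$$\sum_i\min(a_i,1)\le C\{\log n\cdot\operatorname{tr}(X\Gamma)+t\}.$$

Because $\Gamma\succ0$, strong Lagrangian duality yields
$$\min\Big\{\sum_i(1-\omega_i):\omega\in[0,1]^N,\ \sum_i\omega_i\Omega_i\preceq\tfrac\Lambda2\Gamma\Big\}=\sup_{X\succeq0}\Big\{\sum_i\min(a_i,1)-\tfrac\Lambda2\operatorname{tr}(X\Gamma)\Big\}\le Ct.$$
For a minimizer $\omega$, the set $\{i:\omega_i<1/2\}$ satisfies (4) and has at most $2Ct$ elements.

*Mean of the trimmed moment.* Condition on the unordered pairs $\{W_i,W_i'\}$. Whp, $N^{-1}\sum_i\{b^2(W_i)+b^2(W_i')\}\lesssim\delta^2$. This is the common event. The vectors
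$$X_i=b(W_i')\phi(W_i')-e_iq^*(W_i)\phi(W_i)$$
are conditionally independent. Each is a combination of the values of $b\phi$ at the two points of the pair, with bounded centered coefficients.

For a fixed set $I$, the matrix $\Sigma_I=\mathrm{Id}+\sum_{i\notin I}\Omega_i$ depends only on the pairs. We may write
$$\Sigma_I^{-1/2}N^{-1}\sum_{i\notin I}X_i=N^{-1/2}Mz,$$
where $z$ collects the coefficients, $\|M\|_{\rm op}\le C$ and $\|M\|_F^2\lesssim k_T\delta^2$. Apply (HKZ) with $t+2|I|\log n$ in place of $t$, and sum over $I$. With probability at least $1-Ce^{-t}$, the squared norm of the displayed vector is $\lesssim(k_T\delta^2+t+|I|)/n$ for every $I$.

For $I=I(T)$, condition (4) gives $\Gamma^{-1}\preceq(1+\Lambda)\Sigma_I^{-1}$. Finally,
$$\bar v-Jq^*=\Gamma^{-1/2}N^{-1}\sum_{i\notin I}X_i-J(q^*1_I),\qquad|J(q^*1_I)|^2\le C|I|/N.\qquad∎$$

### A.4 Proof of Proposition 1

Define the *gain* of $T$ and the *excess gain* by
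$$G_T(y)=|J_Ty|^2=|y|^2-\min_\theta\{|y-L_T^*\theta|^2+|\theta|^2\},\qquad \mathrm{Ex}_\lambda(y)=\max_T\{G_T(y)-\lambda p(T)\}.$$
Fitting $T$ first and then $T'$ gives a feasible point for the joint ridge problem. Hence
$$G_{T+T'}(y)\ge G_T(y)+G_{T'}(R_Ty). \tag{9}$$
The Cauchy–Schwarz inequality in the metric $\Gamma_T$ gives
$$\langle y,L_T^*\theta\rangle^2\le G_T(y)\,\big(|\theta|^2+|L_T^*\theta|^2\big). \tag{10}$$

For the current rule, put $\bar q=q_0+P(b\xi)$ and $y=q^*-\bar q$. We prove by induction that whp, at every stage,
$$\sup|\xi|^2\lesssim n^{1-\varepsilon},\qquad\|P(\xi\otimes\xi)\|_{\rm op}\lesssim1,\qquad|y|\lesssim\delta,\qquad\mathrm{Ex}_\lambda(y)\le x. \tag{11}$$
This holds at the start, because $\mathrm{Ex}_1(q^*)\le|q^*|^2\le x_0$ whp.

*The output of a rule has white noise.* By (11) and (MB), the event $\mathcal A$ that
$$\Big\|N^{-1}\sum_i\xi\otimes\xi(W_i')\Big\|_{\rm op}\lesssim1$$
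holds whp. Apply the inequality $e^{u-u^2/2}\le1+u+u^2/2$ to $u=Z_i\langle v,\xi(W_i')\rangle$. It gives, for every $v\in\mathcal E$,
$$\log E\big[1_{\mathcal A}\exp\{N\langle v,\hat q-\bar q\rangle\}\big]\lesssim N|v|^2.$$
So $1_{\mathcal A}(\hat q-\bar q)$ is white. We omit the indicator below.

*The gains are estimated accurately.* Condition on the earlier rounds, on the $(W_i,e_i)$, and on the covariates of the two samples used for trimmed moments. For $l=1,2$,
$$v_T^l-J_T\hat q^l=J_Ty+(\bar v_T^l-J_Tq^*)+F_T^l\eta^l,$$
where, using the $l$th sample,
$$\eta^l=\Big(\big(N^{-1/2}\{Z_i-b(W_i')\}\big)_{i\le N},\ \bar q-\hat q^l\Big),\qquad F_T^l(z,y')=N^{-1/2}\sum_{i\notin I(T)}z_i\chi_T(W_i')+J_Ty'.$$
The vectors $\eta^1,\eta^2$ are independent and white. By (4), $\|F_T^l\|_{\rm op}\lesssim1$.

If $p(T)\le x/\lambda$, then (11) gives $|J_Ty|^2\le2x$. Expand $\hat G_T-G_T(y)$, and use Lemma 2, (8), and whiteness with $t=t_T$. Whp, for all such $T$, every term other than
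$$\langle\eta^1,M_T\eta^2\rangle,\qquad M_T=(F_T^1)^*F_T^2,$$
is $\lesssim n^{-\varepsilon/2}x$.

We bound this last term one level at a time. Let $k$ be the smallest level in $T$, and let $T^-$ be $T$ with the elements of that level removed. The matrix $\Gamma_{T^-}$ is a principal submatrix of $\Gamma_T$. By block inversion, $\Gamma_T^{-1}-(\Gamma_{T^-}^{-1}\oplus0)$ has rank $\lesssim k|T|$.

Without trimming, this also bounds the rank of $M_T-M_{T^-}$. Trimming changes each of the two operators by one of rank at most $Ct_T$. So $M_T-M_{T^-}$ has norm $\lesssim1$ and rank $\lesssim k|T|+t_T$. Since $|T|\le x/\tau(k)^2$, (5) gives whp, for all such $T$,
$$|\langle\eta^1,(M_T-M_{T^-})\eta^2\rangle|\lesssim|T|\,(\sqrt{kH}+H)/n\le n^{-\varepsilon}x.$$
Telescoping over the $O(\log n)$ levels, we conclude that whp
$$\max_{p(T)\le x/\lambda}|\hat G_T-G_T(y)|\lesssim n^{-\varepsilon/2}x.$$

*Selection reduces the excess gain.* If $p(T)>x/\lambda$, then (11) gives $G_T(y)-2\lambda p(T)<0$. So the selected $T$ attains $\mathrm{Ex}_{2\lambda}(y)$ up to an error $\lesssim n^{-\varepsilon/2}x$. Comparing it with $T+T'$ for arbitrary $T'$ and using (9), we obtain
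$$\mathrm{Ex}_{2\lambda}(R_Ty)\lesssim n^{-\varepsilon/2}x. \tag{12}$$

*The update realizes this reduction.* The selected $T$ is independent of the fifth sample, and we now drop it from the notation. By (4), $\hat\Sigma$ is at most $\Lambda\,\mathrm{Id}$ plus a positive matrix of rank at most $|I|$. Hence $\operatorname{rank}\Pi\le|I|$.

By (MB), $P\chi\chi^\top\preceq2\hat\Sigma+\mathrm{Id}$ whp, and so
$$(\mathrm{Id}-\Pi)\,P\chi\chi^\top\,(\mathrm{Id}-\Pi)\preceq(2\Lambda+1)\,\mathrm{Id}.$$
Together with $|\chi|^2\lesssim n^{1-\varepsilon}$, this gives the first two parts of (11) for the new rule.

The new residual is $y^+=Ry+J^*z$, where
$$z=(Jq^*-\bar v)+\Pi(\bar v-v)+(\mathrm{Id}-\Pi)\Big\{\frac1N\sum_{i\le N}b\chi(W_i')-P(b\chi)\Big\}-(\mathrm{Id}-\Pi)\frac1N\sum_{i\in I}b\chi(W_i').$$
The four terms are bounded as follows.

- The first is bounded by Lemma 2.
- The second has conditional mean square at most $C\Lambda\operatorname{rank}\Pi/N$, by (4).
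- In the third, the expression in braces has mean square $\lesssim k_T\delta^2/n$.
- The fourth has squared norm at most $C\Lambda|I|/N$, by the definition of $\Pi$.

By (8), $|z|^2\lesssim n^{-\varepsilon}x$ whp. Hence $|y^+|\lesssim\delta$. Also $G_{T'}(y^+)\le2G_{T'}(Ry)+2|z|^2$ for every $T'$. By (12), for large $n$,
$$\mathrm{Ex}_{4\lambda}(y^+)\le2\,\mathrm{Ex}_{2\lambda}(Ry)+2|z|^2\le n^{-\varepsilon/3}x.$$
This completes the induction.

*The final estimate.* At termination, $\lambda$ is bounded and $x\le1/n$. So $G_{\{j\}}(y)\lesssim\tau(k_j)^2$ for every $j$. Write
$$\hat B-P(bh)=\{\hat B-\langle\hat q,h\rangle\}+\langle\hat q-\bar q,h\rangle+\{\langle q^*,h\rangle-P(bh)\}-\langle y,h\rangle.$$

The $Z_i'$ have not been used before, so the first term has conditional mean zero and variance at most $C|\hat q|^2/N$. By (11), $|\hat q|\lesssim\delta+n^{-\varepsilon/2}$ whp. The second term is $\lesssim\|h\|/\sqrt n$ whp, by whiteness. The third has mean zero and variance at most $C\delta^2/N$.

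For the fourth term, apply (10) to each $\theta_j^\top\phi_j$ and the Cauchy–Schwarz inequality to $h_\infty$. Markov's inequality, applied to the resulting sum, replaces the norms in $\mathcal E$ by norms in $L^2(P)$. ∎

### A.5 Proof of Theorem 1

*Tuning.* We have $s_1>1/4$. Otherwise $d_2\le d_1<1/4$, which contradicts $s_1+d_2>1/2$.

Lowering $s_1$ to $1/2$ preserves the hypothesis. It leaves $d_1$ unchanged if $\kappa_1\ge1/2$, and keeps $d_1>1/4$ if $\kappa_1<1/2$. So we may assume $s:=s_1\in(1/4,1/2]$, which implies $d_1<s$.

Since $\rho<\min(2d_1,s+\gamma)$ and $\gamma<s_2$, we can choose $\varepsilon$ so small that, for large $n$,
$$k_1,k_2\le k_*,\qquad(1-\varepsilon)s+\gamma>\rho,\qquad n^{\varepsilon-1}\big(\sqrt{k_1H_1}+H_1\big)\le\Delta. \tag{13}$$
By Lemma 1 and $\gamma<d_2$, whp
$$\|h\|\lesssim\sqrt\Delta\asymp k_1^{-s},\qquad\|\bar f_2-f_2\|\lesssim n^{-\gamma}.$$
Then $\|b\|\le\delta$, by (3) and (13). We condition on summaries for which these bounds hold.

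*The first-order part.* The fits $\hat a,\hat Q$ are bounded, and their pointwise variances are $\lesssim n^{-\varepsilon}$. With (7), this shows that $\|\hat a-1/g\|$ and $\|\hat Q-Q\|$ are whp at most a negative power of $n$.

By (2), the conditional bias of $\tilde\psi$ is
$$B-P\{g(\hat a-\bar a)(\hat Q-Q)\}+P\{(1-g\bar a)(\hat Q-\bar Q)\}.$$
The last two terms are $o_P(n^{-1/2})$, by independence and whiteness. Chebyshev's inequality for the empirical term now gives
$$\tilde\psi-\psi=P_nD+B+o_P(n^{-1/2}). \tag{14}$$

*Representing $h$.* At any covariate value, only boundedly many monomials of each resolution are nonzero. The interpolation $\mathcal I$ forms a bounded combination of boundedly many values. So the dictionary meets the conditions of Proposition 1.

Let $S,F$ be as in (M3) for $f_1$. Let $F_k$ be the piecewise Taylor polynomial of $F$ at resolution $k$, so that $\|F-F_k\|_\infty\le Ck^{-s}$. Let $k^-$ be the resolution preceding $k$, and put $h_0=\bar f_1-F_{k_1}\circ S$. Since $\mathcal I\bar f_1=\bar f_1$,
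$$h=\mathcal Ih_0-(\mathrm{Id}-\mathcal I)(F_{k_1}\circ S)-\sum_{k_1<k\le k_*}(F_k-F_{k^-})\circ S+h_\infty,\qquad\|h_\infty\|\lesssim k_*^{-s}.$$

We check that each term of level $k$ has both $L^2$ norm and coefficient norm $\lesssim k^{-s}$.

- We have $\|h_0\|\lesssim k_1^{-s}$. By (6), the first two terms, whose sum is $h_0$, whp each have $L^2$ norm $\lesssim k_1^{-s}$.
- The first term lies in $V(\hat S_1,k_1)$. By (M2), it equals $\theta^\top\phi_{\hat S_1,k_1}$ with $|\theta|\le C\|\mathcal Ih_0\|$.
- The function $F_k-F_{k^-}$ has $O(k)$ monomial coefficients, each of size $O(k^{-s})$. Its coefficient vector in $\phi_{S,k}$ therefore has norm $O(k^{-s})$.
- Summing such differences up to $k_1$, the coefficient vector of $F_{k_1}\circ S$ in $\phi_{S,k_1}$ has squared norm at most $Ck_1^{-1}\sum_{k\le k_1}k^{1-2s}\lesssim k_1^{-2s}$. The second term has the same coefficients in $(\mathrm{Id}-\mathcal I)\phi_{S,k_1}$.

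*Conclusion.* Let $k_1\le k\le k_*$. Since $s\le1/2$,
$$n^{\varepsilon-1}k\delta^2\le C\Delta^2(k/k_*)k_*^{2s}\le C\Delta^2k^{2s}.$$
Since $s>1/4$, (13) gives
$$n^{\varepsilon-1}\big(\sqrt{kH_1}+H_1\big)\le\Delta\sqrt{k/k_1}\le C\Delta^2k^{2s}.$$
Thus $\tau(k)k^{-s}\le C\Delta$. Also $\delta k_*^{-s}=\Delta$ and $\delta/\sqrt n\le\Delta$. Proposition 1, (3) and (14) yield
$$\hat\psi-\psi=P_nD+O_P\big(n^{-\rho}\log^Cn\big)+o_P(n^{-1/2}).$$
For part (a), take $\rho>1/2$. For part (b), take $\rho\in(\rho',2d_1)$. ∎

### A.6 Proof of Theorem 2

*A family of distributions.* We use the parametrization of Robins et al. (2009). Let $\mu$ be the uniform law on pairs $w=(c,z)$, where $c\in\{1,\dots,m\}$ and $z\in[0,1]^{\max(r_g,r_Q)}$. Let $u,v$ have $\mu$-mean zero and be bounded by $1/4$.

Let $W$ have density $1+u$ with respect to $\mu$, let $Y$ be binary, and put
$$g=\frac1{2(1+u)},\qquad Q=\frac{1+v}2.$$
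Then $\psi=(1+\int uv\,d\mu)/2$. The likelihood ratio with respect to the law $P_0$ given by $u=v=0$ is
$$1+2u(1-A)+vA(2Y-1). \tag{15}$$

Let $\beta$ be a nonzero smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and symmetric about $1/2$. Put
$$\beta_f(z)=(z_1-\tfrac12)\prod_{l\le r_f}\beta(z_l).$$
For amplitudes $a_g,a_Q$ and signs $\zeta\in\{\pm1\}^m$ and $\sigma=\pm1$, take
$$u=a_g\zeta_c\beta_g(z),\qquad v=\sigma a_Q\zeta_c\beta_Q(z).$$
Then $\psi=1/2+\sigma c_1a_ga_Q$ for a constant $c_1>0$.

*Independent signs cannot be tested.* Let $\zeta$ be uniform, and suppose that
$$m\ge n,\qquad n^2a_g^2a_Q^2/m\to0. \tag{16}$$
The labels $c$ of the observations are uniform under every law in the family. Given the labels, observations with different labels are independent under the mixture.

Consider a label with $j$ observations. Its mixture likelihood ratio is
$$\ell_\sigma=\tfrac12\sum_{\pm}\prod_{i\le j}\{1\pm(x_i+\sigma y_i)\}\ge2^{-j},$$
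where $x_i=2a_g\beta_g(1-A_i)$ and $y_i=a_Q\beta_QA_i(2Y_i-1)$.

The difference $\ell_+-\ell_-$ is twice a sum of at most $3^j$ products. These are orthogonal under $P_0$, and each contains an odd number of $x$'s and an odd number of $y$'s, on distinct observations. So the squared Hellinger distance for this label is at most $Ca_g^2a_Q^2\,6^j\,1\{j\ge2\}$.

Take the expectation over $j\sim\mathrm{Bin}(n,1/m)$ and sum over labels. The result is at most $Cn^2a_g^2a_Q^2/m$. Hence the total variation distance between the mixtures for $\sigma=\pm1$ tends to zero.

*Summaries that make these laws smooth.* Let $K_g,K_Q\le m$, where all three numbers are powers of $2^{r_gr_Q}$. For $\eta\in\{\pm1\}^m$, define a summary $S_{f,\eta}$ as follows. It sends $(c,z)$ to the cube numbered $c\bmod K_f$ among $K_f$ equal cubes. The local coordinates are $(z_1,\dots,z_{r_f})$, with $z_1$ replaced by $1-z_1$ when $\eta_c=-1$.

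Each such summary is uniform under $\mu$, so (M2) holds. Condition (M1) is immediate. Condition (M3) holds for $f$ with summary $S_{f,\eta}$ provided that
$$a_f\le c_2K_f^{-s_f} \tag{17}$$
for a small constant $c_2$, and that $\zeta_c=\eta_c\,\omega_{c\bmod K_f}$ for some $\omega\in\{\pm1\}^{K_f}$.

Fix $\eta$ and $K$, and mix the $n$-sample laws over uniform $\omega\in\{\pm1\}^K$. Put $a=\max(a_g,a_Q)$. By (15), the second moment of the resulting likelihood ratio is at most
$$E\exp\Big(nc_aK^{-1}\sum_{j\le K}\omega_j\omega_j'\Big),\qquad 0\le c_a\le Ca^2,$$
where $\omega'$ is an independent copy of $\omega$. The Kullback–Leibler divergence of this mixture from $P_0^n$ is therefore at most
$$\iota(K):=C\min(n^2a^4/K,\ na^2).$$

*Reducing the libraries.* We claim that libraries of the permitted sizes suffice if, for each $f$,
$$K_f=m\quad\text{or}\quad\iota(K_f)=o(H_f). \tag{18}$$

We use soft covering (Han and Verdú, 1993), in the following form. Let $\bar P=\int P_\theta\,d\nu(\theta)$, where every $P_\theta$ has divergence at most $\iota$ from a common law. If $\theta_1,\dots,\theta_M$ are drawn independently from $\nu$, then
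$$E\Big\|\frac1M\sum_{l\le M}P_{\theta_l}-\bar P\Big\|_1\le M^{-1/4}+\frac{4(\iota+1)}{\log M}. \tag{19}$$
To verify this, split $\ell_\theta=dP_\theta/d\bar P$ according to whether it exceeds $\sqrt M$. The lower part contributes at most $M^{-1/4}$, by a variance bound. The upper part contributes at most twice the probability that $\log\ell_\theta>\frac12\log M$ under the joint law of $\theta$ and the data. Under that law $E(\log\ell_\theta)_+\le\iota+1$, so Markov's inequality gives (19).

Now draw $\zeta,\omega^g,\omega^Q$ independently and uniformly, and set $\eta^f_c=\zeta_c\,\omega^f_{c\bmod K_f}$. Given $\eta^f$, the law of the data is a mixture of the type above with $K=K_f$. Given both $\eta^g$ and $\eta^Q$, it is such a mixture with $K=\min(K_g,K_Q)$, because the smaller of these numbers divides the larger.

Put $M_f=\lfloor e^{H_f/2}\rfloor$. If $K_f=m$, a single summary serves for every $\zeta$, and no reduction is needed for $f$. If just one function needs reduction, apply (19) to its $\eta^f$ with $M_f$ draws.

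If both need reduction, order them so that $H_f\le H_{f'}$. Apply (19) to $\eta^f$ with $M_f$ draws. Then, for each value drawn, apply it to the conditional law of $\eta^{f'}$ with $M_{f'}$ draws. By (18), both errors tend to zero. The libraries have sizes at most $M_f$ and $M_fM_{f'}\le e^{H_{f'}}$.

Adding the expected errors for $\sigma=\pm1$ shows that one choice of libraries works for both signs. So under (16)–(18) there are two priors on $\mathcal M$, with $\psi=1/2\pm c_1a_ga_Q$, whose mixtures have total variation distance tending to zero. Every estimator therefore errs by at least $c_1a_ga_Q$, with probability at least $1/2-o(1)$, at some $P\in\mathcal M$.

*Choice of parameters.* By the definition of $d_f$, if $a=n^{-t}$ with $t>d_f$ and $K_f\asymp n^{t/s_f}$, then $\iota(K_f)=o(H_f)$.

For (a), take $d_1<t<\rho/2$ and $a_g=a_Q=n^{-t}$. Let each $K_f$ be the largest value allowed by (17), and take $m$ large enough for (16).

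For (b), take $t$ slightly below $1/2-s_1$. Then take $\gamma>1$ slightly below $(1/2-t)/s_1$, so that
$$\gamma s_1+t<\tfrac12,\qquad 2-2(\gamma s_1+t)<\gamma.$$
Put $K_1=m\asymp n^\gamma$, $a_1=c_2m^{-s_1}$ and $a_2=n^{-t}$. Then (16) holds, and $a_1a_2$ exceeds $n^{-1/2}$ by a power of $n$. There are two cases.

- Suppose $s_1+s_2<1/2$. Then $t>\gamma s_2$ when $t$ is close enough to $1/2-s_1$, and we take $K_2=m$.
- Suppose $s_1+d_2<1/2$, and choose $t>d_2$. By part (a) we may assume $d_1\ge1/4$. Then $s_1>1/4>t$, so $a=a_2$. We take the largest $K_2\le m$ allowed by (17).

In both cases (17) and (18) hold. ∎

### A.7 Proof of Corollary 1

Use the coordinate projections as both libraries, and let $f_1$ be the smoother function. Then $d_1\ge d_2$, and $d_1>1/4$ is equivalent to $\kappa<\kappa^*$.

Suppose that $\kappa<\kappa^*$ and $s_1+s_2>1/2$, and put $x=1/2-s_1<1/4$. To apply Theorem 1 we need $d_2>x$, which is clear if $x\le0$. Otherwise $s_2>x$ and
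$$\kappa<1-\frac1{4s_1}<4s_1-1=1-4x.$$
Therefore
$$d_2\ge\min\Big\{\frac{1-\kappa}2,\ \frac{x(2-\kappa)}{1+4x}\Big\}>x.$$

If $s_1+s_2<1/2$, use the construction of A.6 with $K_1=K_2=m$. The two summaries then coincide and identify the covariate space with $[0,1]^r$, up to a null set. Append $p-r$ independent uniform coordinates.

If $\kappa>\kappa^*$, choose $t\in(d_1,1/4)$, and put $a=n^{-t}$. Take $K\asymp n^{t/s_1}$ with $a\le c_2K^{-s_1}$. Use (15) with $\mu$ uniform on $[0,1]^p$. Choose one of $\lfloor p/r\rfloor$ disjoint groups of coordinates at random. Let $u=v$ be a sum of $K$ rescaled copies of $a\beta_g$ in those coordinates, with independent signs.

Perturbations on different groups are orthogonal. So the $\chi^2$ divergence of the mixture from $P_0^n$ is at most $e^{\iota(K)}/\lfloor p/r\rfloor$, which tends to zero. Under the mixture, $\psi-1/2\asymp n^{-2t}$, which is of larger order than $n^{-1/2}$. ∎
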